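\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}}

\begin{document}

\title{The price of independence in block sparsity estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The soft block sparsity $k_\alpha(\x)$ of a signal with $p$ blocks of length $d$ can be estimated to relative error $\epsilon$ from $O(\epsilon^{-2})$ isotropic stable projections. Unlike the usual matrices of compressive sensing, these projections have dependent entries inside each block. We ask whether this dependence is needed, and we determine the cost of giving it up. For fixed $d\geq2$ and $\alpha\in[0,2]\setminus\{1\}$ and all small $\epsilon$, the best matrix with independent columns has $\Theta(\min\{p,\,p^{1-1/d}\epsilon^{-2/d}\})$ rows, although the blocks are known in advance. More generally, if $d$ sensors each see one entry of every block and only prescribed proper subsets of them share random seeds, then $d$ is replaced in this formula by the fractional cover number of those subsets. The bounds contain no logarithmic factors and require no assumption on the signal. For $\alpha>0$ and fixed accuracy, we also show that each random bit common to all sensors halves the effective number of blocks.
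\end{abstract}

\section{Introduction}

In compressive sensing (CS), a signal $\x\in\RR^N$ is observed through a short vector $\mathbf y=A\x$, and the number of rows needed for recovery is governed by the sparsity of $\x$ \cite{fr}. Since the sparsity is rarely known, Lopes \cite{l1,l2} proposed to estimate a soft version of it from a few preliminary measurements. His matrix, like that of Indyk \cite{indyk}, has independent and identically distributed (i.i.d.) stable entries, and $O(\epsilon^{-2})$ rows give relative error $\epsilon$ in any dimension.

Many signals consist of $p$ blocks $\x[1],\dots,\x[p]\in\RR^d$, with $N=pd$, of which only a few are significant \cite{em}. For these, Zhou and Yu \cite{zy} introduced the block sparsity measure
\begin{align}
k_\alpha(\x)=\left(\frac{F_\alpha(\x)}{F_1(\x)^\alpha}\right)^{\frac1{1-\alpha}},\qquad F_\alpha(\x)=\sum_{j=1}^p\|\x[j]\|_2^\alpha, \label{k}
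\end{align}
where $k_0(\x)=F_0(\x)=\|\x\|_{2,0}$ counts the non-zero blocks. They kept the dimension-free rate for $\alpha\in(0,2]\setminus\{1\}$ by one change of design: the $d$ entries of a row that belong to the same block are drawn jointly from an isotropic $\alpha$-stable law. For $\alpha<2$ these entries are dependent, being Gaussians multiplied by a common random scale. We ask whether such dependence is a convenience or a necessity.

\subsection{Motivations}

There are three reasons to ask this question.
\begin{enumerate}[(a)]
\item Dependence is not needed for the neighbouring problems. Matrices with i.i.d.\ entries estimate ordinary sparsity \cite{l2} and recover block sparse signals \cite{em}.
\item A standard source of block structure is a network of $d$ sensors whose signals have a joint support \cite{dcs}. A block then has one entry at each sensor. The design of \cite{zy} requires all sensors to draw the same random scales, whereas a network may provide only pairwise keys, or none.
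\item The answer cannot be read off from the law of $\mathbf y$. An estimator may also use the realized matrix, and the laws of independent columns may be tailored to the blocks. For instance, all sensors may use the same deterministic code.
\end{enumerate}

\subsection{Contributions}

We first prove a necessary condition for an arbitrary random design: the leverage scores of the $d$ columns of a block must often be large together (Theorem \ref{nec}). We then construct an estimator that needs no more than this (Theorem \ref{est}). The two results give the optimal number of measurements per sensor,
\begin{align}
\Theta\big(\min\{p,\;p^{1-1/\rho}\epsilon^{-2/\rho}\}\big), \label{rate}
\end{align}
for every pattern of shared seeds, where $\rho\in[1,d]$ is the fractional cover number of the pattern (Theorem \ref{main}). The design of \cite{zy} has $\rho=1$, and independent columns have $\rho=d$. Finally, we find the optimal tradeoff between measurements and common random bits at fixed accuracy (Theorem \ref{bits}).

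The closest earlier work is in communication complexity. Two players without common randomness need $\Omega(\sqrt p)$ bits to test equality by simultaneous messages \cite{ns,bk}, and the general multiparty extension in \cite{foz} is also a square root bound. Gavinsky, Ito and Wang \cite{giw} showed that a gap parity problem on $d$ strings of length $p$ needs $\Omega(p^{1-t/d})$ bits or qubits when every $t$ players share a seed, $2\leq t<d$. Without shared seeds they obtain $\Omega(p^{1-2/d})$. From them we take the parity instance, the removal of closely observed coordinates, and the use of Finner's inequality \cite{finner}. Bounds on bits do not directly apply to real measurements, so we mask the signal by Gaussian noise, as in \cite{pw}. Our new step uses the sign invariance of block norms in place of their hybrid argument. It gives the exponent $1-1/d$ without shared seeds, and the sharp dependence on $\epsilon$.

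Sampling according to a fractional cover, with the resulting exponents, is due in another setting to Kallaugher, Kapralov and Price \cite{kkp}. They count subgraphs of bounded degree graphs with matching bounds up to logarithms, and their hypergraph describes the subgraph, not the available randomness. The exponent $1-1/d$ also occurs for hidden hypermatchings \cite{vy}, where the partition is concealed from the encoder. Our upper bound has to handle real signals of unlimited dynamic range without losing a logarithm. It builds on hashing \cite{ccf}, subsampling at several levels \cite{iw}, products of independent estimates \cite{ganguly}, and characteristic functions \cite{l2,pewa}. We know of no earlier lower bound for block sparsity estimation in terms of the dependence in the design.

\subsection{Organization and Notations}

Section 2 describes the designs and gives the lower bound. Section 3 constructs the estimator and states the optimal rates. Section 4 contains examples, and Section 5 concludes. All proofs are in the Appendix.

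We write $[p]=\{1,\dots,p\}$. The $s$-th entry of $\x[j]$ is $x_{sj}$, and $\x^{(s)}=(x_{s1},\dots,x_{sp})^T$ is the $s$-th \emph{channel}. Indicators are written $I(\cdot)$ and mutual information $\mathrm{MI}(\cdot\,;\cdot)$. A standard $\alpha$-stable vector has characteristic function $\exp(-\|\mathbf u\|_2^\alpha)$. The block length $d\geq2$ is fixed. Positive constants $c,C,C_0,\dots$, and those implicit in $O$ and $\asymp$, depend only on $d$ and $\alpha$ unless stated otherwise. The values of $c$ and $C$ may change between lines.

\section{Designs with Limited Dependence}

\subsection{Definitions}

\begin{definition}
A \emph{sharing pattern} is a family $\HH$ of non-empty subsets of $[d]$ that contains all singletons. An \emph{$\HH$-design with $m$ rows} consists of independent random seeds $(Z_e)_{e\in\HH}$ with arbitrary laws, and matrices $A_1,\dots,A_d\in\RR^{m\times p}$ such that $A_s$ is a function of $(Z_e)_{e\ni s}$. Sensor $s$ reports $A_s\x^{(s)}$. An estimator $\hat k$ is a measurable function of all seeds and all reports. It is \emph{$\epsilon$-accurate} if
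$$
P\big(|\hat k/k_\alpha(\x)-1|\leq\epsilon\big)\geq2/3\qquad\text{for every }\x\neq\mathbf0 .
$$
We denote by $m_\HH(p,\epsilon)$ the least $m\geq1$ for which some $\HH$-design admits an $\epsilon$-accurate estimator.
\end{definition}

An ordinary CS matrix $A\in\RR^{m\times N}$ is covered by grouping its columns by channel, since $A\x=\sum_sA_s\x^{(s)}$ is a function of the reports.

\begin{definition}
The \emph{fractional cover number} $\rho=\rho(\HH)$ is the common value of the dual linear programs
$$
\min\Big\{\sum_{e\in\HH}v_e:\ v\geq0,\ \sum_{e\ni s}v_e\geq1\ \ \forall s\Big\}
=\max\Big\{\sum_{s=1}^dv_s^*:\ v^*\geq0,\ \sum_{s\in e}v_s^*\leq1\ \ \forall e\Big\}.
$$
\end{definition}

\subsection{Properties}

We have $1\leq\rho\leq d$. If $[d]\in\HH$ then $\rho=1$. Otherwise $v_s^*=1/(d-1)$ is feasible, and $\rho\geq d/(d-1)$. The next lemma says that $\rho$ measures how well the sensors can make rare choices coincide; compare \cite{giw,kkp}.

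\begin{lemma}\label{fin}
\begin{enumerate}[(a)]
\item If $f_s\in[0,1]$ is a function of $(Z_e)_{e\ni s}$ and $Ef_s\leq q$ for all $s$, then $E\prod_sf_s\leq q^\rho$.
\item For every $q\in(0,1]$ there are seeds and functions $\chi_s\in\{0,1\}$ of $(Z_e)_{e\ni s}$ with $E\chi_s\leq q$ and $E\prod_s\chi_s=q^\rho$.
\end{enumerate}
\end{lemma}

We also need a score $\lambda_j(A)$ for how closely a matrix $A\in\RR^{m\times p}$ observes coordinate $j$. When $\alpha>0$, it is the leverage score, that is, the $j$-th diagonal entry of the orthogonal projector onto the row space of $A$. When $\alpha=0$, it is the probability that column $j$ lies outside the span of a uniformly random subset of the $p$ columns.

\begin{lemma}\label{lev}
In both cases, $0\leq\lambda_j(A)\leq1$ and $\sum_j\lambda_j(A)\leq m$.
\end{lemma}

\subsection{A Lower Bound in terms of $\rho$}

\begin{theorem}\label{nec}
Let $\alpha\in[0,2]\setminus\{1\}$. There are constants $\epsilon_0,c,C>0$ with the following property. Suppose that random matrices $A_1,\dots,A_d$, with any joint law, admit an $\epsilon$-accurate estimator, where $Cp^{-1/2}\leq\epsilon\leq\epsilon_0$. Then every $T\subseteq[p]$ with $|T|\geq p/2$ satisfies
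\begin{align}
\sum_{j\in T}E\prod_{s=1}^d\lambda_j(A_s)\geq c\,\epsilon^{-2}. \label{coin}
\end{align}
\end{theorem}

If the sensors merely sample coordinates and $\alpha>0$, the left side of (\ref{coin}) is the expected number of blocks of $T$ that are seen in full. The theorem shows that the same count limits all linear measurements.

\begin{cor}\label{low}
Let $\alpha\in[0,2]\setminus\{1\}$ and $0<\epsilon\leq\epsilon_0$. Suppose that, besides the seeds of $\HH$, all sensors know an independent variable that is uniform on $Q\geq1$ values. If $m\geq1$ rows admit an $\epsilon$-accurate estimator, then
$$
m\geq c\,(p/Q)^{1-1/\rho}\min\{p,\epsilon^{-2}\}^{1/\rho}.
$$
\end{cor}

\begin{remark}
The bound remains true with independent additive measurement noise, since the estimator could add the noise itself. For block $k$-sparse signals it holds with $k$ in place of $p$, by restriction to the first $k$ blocks. Some condition $\epsilon\leq\epsilon_0<1$ is needed when $\alpha>0$, because
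\begin{align}
F_\alpha(\x)\leq\sum_{s=1}^d\|\x^{(s)}\|_\alpha^\alpha\leq dF_\alpha(\x). \label{crude}
\end{align}
Thus $O(1)$ private stable projections determine $k_\alpha(\x)$ within a constant factor.
\end{remark}

\section{Block Sparsity Estimation}

In Sections 3.1--3.3 we assume $\rho>1$. Sampling blocks by Lemma \ref{fin}(b) attains (\ref{rate}) when all blocks have similar norms, but it misses a small number of large blocks. We therefore also sample at higher rates and compress the samples.

\subsection{Sparse Random Projections}

Put $\kappa=(1+\rho)/2$ and $\gamma=(1-\kappa/\rho)/3>0$. Fix an integer $R\geq\max\{1+4\kappa/(\kappa-1),\,2+1/\gamma\}$ and a large constant $C_0$. The design is indexed by an integer $L\geq0$ such that $n:=2^{-\kappa L}p\geq1$. The number $n$ acts as a sample size. For the \emph{levels} $l=0,\dots,L$, define
$$
p_l=2^{-l}p,\qquad\theta_l=2^{-\kappa(L-l)},\qquad q_l=\theta_l^{1/\rho},\qquad B_l=\lceil C_02^{2\gamma l}p_lq_l\rceil .
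$$
These definitions give
\begin{align}
\begin{gathered}
p_l\theta_l=2^{(\kappa-1)l}n,\qquad p_lq_l=2^{-3\gamma l}p^{1-1/\rho}n^{1/\rho},\\
B_l\geq p_lq_l\geq\max\{p_l\theta_l,\,p_L\},\qquad p_L\geq\max\{n,\,p^{1-1/\kappa}\}.
\end{gathered}\label{par}
\end{align}

Independently for every level $l$ and block $j$, the sensors draw bits $\chi_{1j},\dots,\chi_{dj}$ by Lemma \ref{fin}(b) with $q=q_l$. The set $J_l=\{j:\prod_s\chi_{sj}=1\}$ contains each block independently with probability $\theta_l$. These bits are the only use of the shared seeds.

To form a \emph{table} at level $l$, sensor $s$ privately draws independent uniform $h_s(j)\in[B_l]$ and $\sigma_{sj}\in\{\pm1\}$, and measures
$$
y_{sb}=\sum_{j:\,h_s(j)=b}\chi_{sj}\sigma_{sj}x_{sj},\qquad b\in[B_l].
$$
For $j\in J_l$, the vector $\z_j=(\sigma_{sj}y_{s,h_s(j)})_{s\in[d]}$ equals $\x[j]$ plus interference from other blocks. Each level has $R$ pairs of tables, with the same bits $\chi_{sj}$ and fresh hashes and signs.

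\subsection{Estimation Procedure}

Let $0<\alpha<2$. Each sensor takes one more projection $\langle\mathbf a_s,\x^{(s)}\rangle$, with i.i.d.\ standard $\alpha$-stable coefficients. By stability and (\ref{crude}), the pilot value $\tilde F=C_1\sum_s|\langle\mathbf a_s,\x^{(s)}\rangle|^\alpha$ lies in $[F_\alpha(\x),CF_\alpha(\x)]$ with probability at least $0.99$, for suitable constants. We divide all measurements by $\tilde F^{1/\alpha}$ and multiply the final estimate by $\tilde F$. It is therefore enough to treat signals with
\begin{align}
1/C\leq F_\alpha(\x)\leq1. \label{norm}
\end{align}

Let $\nu$ be a multiple of the L\'evy measure $\|\om\|_2^{-d-\alpha}d\om$ of the isotropic stable law on $\RR^d$. By rotation invariance and scaling, the multiple can be chosen so that $\|\z\|_2^\alpha=\int(1-\cos\langle\om,\z\rangle)^R\,\nu(d\om)$ for all $\z\in\RR^d$. Hence
\begin{align}
F_\alpha(\x)=\int S(\om)\,\nu(d\om),\qquad S(\om)=\sum_{j=1}^pu_j^R,\qquad u_j=1-\cos\langle\om,\x[j]\rangle. \label{rep}
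\end{align}
The power $R$ will suppress the errors made on the many small blocks.

Fix a level and a pair of tables. We read $\z_j$ from the first table. The entries $y'_{sb}$ of the second table are used to estimate the characteristic function of the interference:
$$
\hat\varphi(\om)=\max\Big\{\frac12,\ \prod_{s=1}^d\frac1{B_l}\sum_{b=1}^{B_l}\cos(\omega_sy'_{sb})\Big\},\qquad D_j(\om)=1-\frac{\cos\langle\om,\z_j\rangle}{\hat\varphi(\om)}.
$$
The $R$ pairs give $D_j^{(1)},\dots,D_j^{(R)}$, and we set
$$
\hat S_l(\om)=\frac1{\theta_l}\sum_{j\in J_l}\prod_{r=1}^RD_j^{(r)}(\om).
$$

\begin{lemma}\label{tab}
Fix a level $l$, a frequency $\om$ and the bits $\chi_{sj}$. Put
$$
V=\sum_{j\in J_l}u_j,\qquad\eta=\frac1{B_l}\sum_{s,j}\chi_{sj}\big(1-\cos(\omega_sx_{sj})\big).
$$
If $\eta\leq1/2$, then, with expectation over the hashes and signs,
$$
E\Big|\theta_l\hat S_l(\om)-\sum_{j\in J_l}u_j^R\Big|\leq C\Big(\frac V{\sqrt{B_l}}+\sqrt{\eta V}+\eta+\sqrt{|J_l|\eta^R}\Big).
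$$
\end{lemma}

We use level $l<L$ on $\Omega_l=\{p_l/2<\|\om\|_2^\alpha\leq p_l\}$, and level $L$ on $\Omega_L=\{\|\om\|_2^\alpha\leq p_L\}$. The remaining frequencies contribute $\sum_j\psi(\x[j])$ to (\ref{rep}), where
$$
\psi(\z)=\int_{\|\om\|_2^\alpha>p}(1-\cos\langle\om,\z\rangle)^R\,\nu(d\om)\in[0,C/p].
$$
In the first table of level $0$, say that block $i$ \emph{hits} block $j\neq i$ if $\chi_{si}=1$ and $h_s(i)=h_s(j)$ for some $s$. Let $J^*$ be the set of blocks in $J_0$ that are not hit. For these blocks $\z_j=\x[j]$, and $\theta^*=P(j\in J^*)$ is known and does not depend on $j$. Our estimator is
\begin{align}
\hat F_\alpha=\sum_{l=0}^L\int_{\Omega_l}\hat S_l(\om)\,\nu(d\om)+\frac1{\theta^*}\sum_{j\in J^*}\psi(\z_j). \label{hat}
\end{align}

For $\alpha=2$ no coordination is needed. Each sensor takes $\lceil n\rceil$ private standard Gaussian projections, and $\hat F_2$ is the sum of their $d$ mean squares.

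\subsection{Estimating $\|\cdot\|_{2,0}$}

For $\alpha=0$, we replace the tables of level $l$ by $B_l+1$ private Gaussian projections of each masked channel $(\chi_{sj}x_{sj})_{j\in[p]}$. Call the level \emph{decodable} if each of these $d$ linear systems has a solution with at most $B_l$ non-zero entries. We take the largest decodable $l$, count the blocks in $J_l$ on which some solution is non-zero, and divide by $\theta_l$. This is $\hat F_0$. If no level is decodable, we set $\hat F_0=0$.

\subsection{Optimal Rates}

\begin{theorem}\label{est}
Let $\rho>1$ and $\alpha\in[0,2]$. The above construction is an $\HH$-design with at most $Cp^{1-1/\rho}n^{1/\rho}$ rows, and for every $\x\neq\mathbf0$,
$$
P\big(|\hat F_\alpha/F_\alpha(\x)-1|\leq Cn^{-1/2}\big)\geq0.9 .
$$
\end{theorem}

Inserting $\hat F_\alpha$ and $\hat F_1$ into (\ref{k}) gives our main result.

\begin{theorem}\label{main}
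Let $\alpha\in[0,2]\setminus\{1\}$, and let $\HH$ be a sharing pattern, with $\rho>1$ if $\alpha=0$. For all $p\geq1$ and $0<\epsilon\leq\epsilon_0$,
$$
m_\HH(p,\epsilon)\asymp\min\{p,\;p^{1-1/\rho}\epsilon^{-2/\rho}\}.
$$
\end{theorem}

\begin{cor}\label{ind}
Let $\alpha\in[0,2]\setminus\{1\}$ and $0<\epsilon\leq\epsilon_0$. Consider random matrices $A\in\RR^{m\times N}$ with independent, not necessarily identically distributed, columns. The least $m\geq1$ for which such a matrix admits an $\epsilon$-accurate estimator based on $(A,A\x)$ satisfies
$$
m\asymp\min\{N,\;N^{1-1/d}\epsilon^{-2/d}\}.
$$
\end{cor}

\begin{remark}
For $d=1$ the formula would give the rate $\epsilon^{-2}$ of \cite{l2}. Already for $d=2$ it is $\sqrt N/\epsilon$. The case $\alpha=0$ involves no dynamic range, in contrast to the approximation of $k_0$ by $k_\alpha$ in \cite{zy}.
\end{remark}

We can also say how much common randomness restores the dimension-free rate. The upper bound refines Newman's device of fixing a table of seeds \cite{newman}. Tradeoffs of this kind are known in distributed testing \cite{achst}.

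\begin{theorem}\label{bits}
Let $\alpha\in(0,2]\setminus\{1\}$, and fix $0<\epsilon\leq\epsilon_0$. Suppose that, besides the seeds of $\HH$, all sensors know $\log_2Q$ independent fair bits. Then the least $m\geq1$ admitting an $\epsilon$-accurate estimator satisfies
$$
m\asymp\max\{1,\,p/Q\}^{1-1/\rho},
$$
with constants that may also depend on $\epsilon$. In particular, if $\rho>1$, then $\log_2p-O(1)$ common bits are necessary and sufficient for a bounded number of measurements.
\end{theorem}

\section{Examples}

\subsection{Networks of Shared Keys}

The table lists the optimal order for $d\geq3$, $\alpha\in(0,2]\setminus\{1\}$ and $p^{-1/2}\leq\epsilon\leq\epsilon_0$. For the star, the two linear programs are solved by unit weights on the edges and on the leaves. In the other cases they are solved by constant weights on the maximal sets and on the sensors.

\begin{center}
\renewcommand{\arraystretch}{1.25}
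\begin{tabular}{lcc}
\hline
Seeds are shared by & $\rho$ & order of $m_\HH(p,\epsilon)$\\
\hline
no two sensors & $d$ & $p^{1-1/d}\epsilon^{-2/d}$\\
a hub and each other sensor (star) & $d-1$ & $p^{1-1/(d-1)}\epsilon^{-2/(d-1)}$\\
neighbours on a ring & $d/2$ & $p^{1-2/d}\epsilon^{-4/d}$\\
every $t$ sensors & $d/t$ & $p^{1-t/d}\epsilon^{-2t/d}$\\
all sensors, as in \cite{zy} & $1$ & $\epsilon^{-2}$\\
\hline
\end{tabular}
\end{center}

Thus a ring of keys is as good as keys for all pairs. Three sensors with pairwise keys need order $p^{1/3}\epsilon^{-4/3}$ measurements. Every pattern without a global seed needs at least order $p^{1/d}$.

\subsection{Channels with Limited Independence}

One may hope that dependence which is invisible in small groups of channels is enough. The next result shows that pairwise independence alone costs order $\min\{p,\sqrt p/\epsilon\}$.

\begin{cor}\label{twise}
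Let $2\leq t\leq d$, $\alpha\in[0,2]\setminus\{1\}$ and $0<\epsilon\leq\epsilon_0$. Among designs in which any $t$ of the matrices $A_1,\dots,A_d$ are independent, the least $m\geq1$ admitting an $\epsilon$-accurate estimator satisfies $m\asymp\min\{p,\,p^{1-1/t}\epsilon^{-2/t}\}$.
\end{cor}

\section{Conclusion}

The dependence in isotropic stable projections is essential to their dimension-free rate. When only proper subsets of the channels share randomness, the number of measurements grows as a power of the number of blocks, and the fractional cover number determines the powers of both $p$ and $\epsilon$.

Several questions remain. Our upper bounds are for noiseless measurements, and we have not optimized the constants or their dependence on $d$. We have not treated the Shannon case $\alpha=1$ or adaptive measurements. The sharp dependence on $\epsilon$ in Theorem \ref{bits} is also open.

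\section*{Appendix\quad Proofs}

Besides Finner's inequality, we use the Efron--Stein and Pinsker inequalities, symmetrization, Sauer's lemma and the maximal inequality for finitely many Rademacher sums; see \cite{blm}. We also use Lemma 4 of \cite{zy}: if $\mathbf a\in\RR^N$ has i.i.d.\ standard $\beta$-stable blocks, $0<\beta\leq2$, then $\langle\mathbf a,\x\rangle/F_\beta(\x)^{1/\beta}$ is a standard $\beta$-stable variable.

\pf{Lemma \ref{fin}} Finner's inequality \cite{finner} states that $E\prod_sf_s^{v_s^*}\leq\prod_s(Ef_s)^{v_s^*}$ whenever the $Z_e$ are independent, $f_s\geq0$ depends only on $(Z_e)_{e\ni s}$, and $v^*\geq0$ satisfies $\sum_{s\in e}v_s^*\leq1$ for all $e$. Take an optimal $v^*$. Since $v_s^*\leq1$, we have $f_s\leq f_s^{v_s^*}$, and (a) follows. For (b), take an optimal $v$, let $Z_e$ be Bernoulli with mean $q^{v_e}$, and put $\chi_s=\prod_{e\ni s}Z_e$. Then $E\chi_s\leq q$, and $\prod_s\chi_s=\prod_eZ_e$ has mean $q^\rho$. \qed

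\pf{Lemma \ref{lev}} For $\alpha>0$, the scores sum to the rank of $A$. For $\alpha=0$, let $U\subseteq[p]$ be uniform, and let $\mathcal A_j$ be the event that column $j$ is outside the span of the columns in $U\setminus\{j\}$. This event is independent of $\{j\in U\}$, so $\lambda_j(A)=P(j\notin U,\mathcal A_j)=P(j\in U,\mathcal A_j)$. The columns $j\in U$ for which $\mathcal A_j$ holds are linearly independent, so there are at most $m$ of them. \qed

\pf{Theorem \ref{nec}} \emph{Step 1: the priors.} For $\tau\in[0,1]$, put $\tau_j=\tau I(j\in T)$. Independently for each $j$, draw a uniform sign $w_j$, and then draw $\boldsymbol\xi_j=(\xi_{sj})_s\in\{\pm1\}^d$ with probability mass
$$
2^{-d}\Big(1+\tau_jw_j\prod_s\xi_{sj}\Big).
$$
Let $g_{sj}$ be independent standard normal variables and $\zeta_{sj}$ independent fair bits. For a parameter $K>0$, define the prior $\Pi_\tau$ by
\begin{align}
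\x[j]=\begin{cases}K(w_j,1,\dots,1)^T+\boldsymbol\xi_j+(g_{sj})_s,&\alpha>0,\\ (w_j,1,\dots,1)^T+\boldsymbol\xi_j+K(\zeta_{sj}g_{sj})_s,&\alpha=0.\end{cases}\label{prior}
\end{align}
Multiplying the first entry by $w_j$ shows that the conditional law of $\|\x[j]\|_2$ is the same for both values of $w_j$.

\emph{Step 2: the priors have different block sparsity.} Let $\alpha>0$ and $\beta\in\{1,\alpha\}$. Then $E\|\x[j]\|_2^\beta=a_\beta+\tau_ja'_\beta$, where
$$
a_\beta=E\|K\mathbf1+\boldsymbol\xi+\mathbf g\|_2^\beta,\qquad a'_\beta=E\big[\xi_1\cdots\xi_d\,\|K\mathbf1+\boldsymbol\xi+\mathbf g\|_2^\beta\big],
$$
with $\boldsymbol\xi$ uniform on $\{\pm1\}^d$ and $\mathbf g$ standard normal. As $K\to\infty$, $a_\beta\sim(K\sqrt d)^\beta$. The event $\|\mathbf g\|_2>\sqrt K$ contributes an exponentially small amount to $a'_\beta$. Outside this event, the expectation over $\boldsymbol\xi$ in $a'_\beta$ is the average over the cube $K\mathbf1+\mathbf g+[-1,1]^d$ of
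$$
\partial_1\cdots\partial_d\|\z\|_2^\beta=\beta(\beta-2)\cdots(\beta-2d+2)\,z_1\cdots z_d\,\|\z\|_2^{\beta-2d}.
$$
Consequently,
$$
(Kd)^d\,\frac{a'_\beta}{\beta a_\beta}\longrightarrow(-1)^{d-1}\prod_{i=1}^{d-1}(2i-\beta).
$$
The last product is strictly decreasing on $(0,2]$. We may therefore fix $K$ with $a'_\alpha/a_\alpha\neq\alpha a'_1/a_1$. Then
$$
\Lambda(t)=\frac{\ln(a_\alpha+ta'_\alpha)-\alpha\ln(a_1+ta'_1)}{1-\alpha}
$$
satisfies $\Lambda'(0)\neq0$.

For $\alpha=0$, we have $P(\x[j]=\mathbf0)=4^{-d}(1+(-1)^d\tau_j)$ for every $K$. We put $\Lambda(t)=\ln(1-4^{-d}(1+(-1)^dt))$, and again $\Lambda'(0)\neq0$. In this case the constants below do not depend on $K$.

The blocks are independent, so Chebyshev's inequality applies to $F_\alpha$ and $F_1$. Under the assumed bounds on $\epsilon$, it shows that with $\Pi_\tau$-probability at least $0.99$, $\x\neq\mathbf0$ and $|\ln k_\alpha(\x)-\Lambda(\tau|T|/p)|\leq\epsilon$. Choose $\tau=C_2\epsilon$, with $C_2$ large and then $\epsilon_0$ small, so that $\tau\leq1$ and $|\Lambda(\tau|T|/p)-\Lambda(0)|>6\epsilon$. A successful estimate has $|\ln\hat k-\ln k_\alpha(\x)|\leq2\epsilon$. Hence it yields a test of $\Pi_0$ against $\Pi_\tau$ with both error probabilities at most $1/3+0.01$. The two laws of the seeds and reports are thus at total variation distance at least $0.3$. By Pinsker's inequality, their Kullback--Leibler divergence satisfies
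\begin{align}
\mathrm{KL}\geq0.18 .\label{pinsker}
\end{align}

\emph{Step 3: the divergence.} Condition on the seeds and on $\zeta$, whose laws do not depend on $\tau$. Reveal also $\mathbf w=(w_j)_j$, which can only increase the divergence. We may then subtract the first term of (\ref{prior}) from the signal. Let $Y$ be the resulting reports, which depend only on $\boldsymbol\xi$ and the Gaussian variables.

The marginal law of $\boldsymbol\xi$ is uniform for every $\tau$, and under $\Pi_0$ it is independent of $\mathbf w$. So the law of $(\mathbf w,Y)$ under $\Pi_0$ is the product of its marginals under $\Pi_\tau$, and the conditional divergence of $\Pi_\tau$ from $\Pi_0$ equals $\mathrm{MI}(\mathbf w;Y)$. The pairs $(w_j,\boldsymbol\xi_j)$ are independent, so the chain rule gives
$$
\mathrm{MI}(\mathbf w;Y)\leq\sum_j\mathrm{MI}\big(w_j;Y\mid(w_i,\boldsymbol\xi_i)_{i\neq j}\big).
$$
In the $j$-th term, the report of sensor $s$ reduces to $\xi_{sj}$ times column $j$ of $A_s$, plus Gaussian noise that is independent across sensors. Let $M_s$ be the posterior mean of $\xi_{sj}$ given this observation alone. Given $\xi_{sj}$, the observation has density $1+\xi_{sj}M_s$ with respect to its marginal law. Given $w_j$, the $d$ observations therefore have density $1+\tau_jw_j\prod_sM_s$ with respect to their joint marginal law, under which they are independent. Since $\ln(1+u)\leq u$, the $j$-th term is at most $\tau_j^2\prod_sEM_s^2$.

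For $\alpha>0$, put $\lambda=\lambda_j(A_s)$. The observation is equivalent to the projection of $\xi_{sj}\mathbf e_j+(g_{si})_i$ onto the row space of $A_s$, where $\mathbf e_j$ is the $j$-th unit vector. Thus $M_s=\tanh(\lambda\xi_{sj}+\sqrt\lambda\,g)$ with $g$ standard normal, and $EM_s^2\leq\lambda^2+\lambda\leq2\lambda$. Averaging over the seeds gives
\begin{align}
\mathrm{KL}\leq2^d\tau^2\sum_{j\in T}E\prod_s\lambda_j(A_s).\label{kl}
\end{align}

For $\alpha=0$, suppose that column $j$ of $A_s$ lies in the span of the columns $i$ with $\zeta_{si}=1$. Then the observation is a Gaussian shift whose standardized size tends to zero as $K\to\infty$, and $EM_s^2\to0$. Otherwise we use $EM_s^2\leq1$. The bits $\zeta$ are independent across channels. By bounded convergence, (\ref{kl}) holds for $\limsup_{K\to\infty}\mathrm{KL}$. In both cases, comparison with (\ref{pinsker}) proves (\ref{coin}). \qed

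\pf{Corollary \ref{low}} If $Cp^{-1/2}>\epsilon_0$, then $p$ is bounded and the claim is trivial. Otherwise we may increase $\epsilon$ to $\max\{\epsilon,Cp^{-1/2}\}$. Let $u$ be the common variable, and put $q_j(u)=\sum_sE[\lambda_j(A_s)\mid u]$. By Lemma \ref{lev}, the set $T=\{j:Eq_j(u)\leq2dm/p\}$ has at least $p/2$ elements. For $j\in T$, every value of $u$ satisfies $q_j(u)\leq2dmQ/p$. Lemma \ref{fin}(a), applied conditionally on $u$, gives
$$
E\prod_s\lambda_j(A_s)\leq E\,q_j(u)^\rho\leq Q^{\rho-1}(2dm/p)^\rho .
$$
Theorem \ref{nec} now yields $c\epsilon^{-2}\leq pQ^{\rho-1}(2dm/p)^\rho$, as required. \qed

\pf{Lemma \ref{tab}} We drop the index $l$, and take $C_0\geq4$ so that $B\geq4$. Put
$$
u_{si}=\chi_{si}\big(1-\cos(\omega_sx_{si})\big)\in[0,2],\qquad\varphi=\prod_{s,i}(1-u_{si}/B),\qquad\delta=\sqrt{\eta/B}.
$$
Then $\sum_{s,i}u_{si}=\eta B$ and $\varphi\geq1-\eta\geq1/2$.

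Consider first the second table of a pair. The product in the definition of $\hat\varphi$ has mean $\varphi$. Deleting the entry $(s,i)$ from the table changes this product by at most $\sqrt{2u_{si}}/B$. By the Efron--Stein inequality, its variance is at most $2\delta^2$. Hence $\Gamma=1/\hat\varphi\in[1,2]$ satisfies $E(\Gamma-1/\varphi)^2\leq32\delta^2$.

In the first table, put $W_j=\exp(\mathrm i\langle\om,\z_j-\x[j]\rangle)$ for $j\in J$. Its mean is $\varphi_j=\prod_s\prod_{i\neq j}(1-u_{si}/B)$, and
$$
0\leq\varphi_j-\varphi\leq\min\{\eta,2d/B\}\leq C\delta,\qquad E|W_j-\varphi_j|^2=1-\varphi_j^2\leq2\eta .
$$
Let $j\neq j'$ be in $J$. With probability at least $1-d/B$, their hashes differ in every channel. Given such hashes, both $W_jW_{j'}$ and $W_j\overline{W_{j'}}$ have mean $\prod_s\prod_{i\neq j,j'}(1-2u_{si}/B)$. Comparing factors, which all lie in $[0,1]$, shows that this differs from $\varphi^2$ by at most $\sum_{s,i}u_{si}^2/B^2+8d/B\leq C/B$. It follows that the variables $X_j=\cos\langle\om,\z_j\rangle$ satisfy
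$$
EX_j=(1-u_j)\varphi_j,\qquad\mathrm{Var}(X_j)\leq2\eta,\qquad|\mathrm{Cov}(X_j,X_{j'})|\leq C/B .
$$

Now $D_j=1-\Gamma X_j$, with $\Gamma$ independent of the $X_j$. Write $\mu_j=ED_j$ and
$$
c_{jj'}=\mathrm{Cov}(D_j,D_{j'})=E\Gamma^2\,\mathrm{Cov}(X_j,X_{j'})+\mathrm{Var}(\Gamma)\,EX_j\,EX_{j'}.
$$
The preceding bounds and the Cauchy--Schwarz inequality give
$$
|\mu_j-u_j|\leq C\delta,\qquad c_{jj}\leq C\eta,\qquad|c_{jj'}|\leq C\min\{\eta,1/B\}\leq C\delta\quad(j\neq j').
$$
By (\ref{par}) and the choice of $R$, we have $p^2\leq B^{(R-1)/2}$ and $R\geq5$. Thus $p^2\delta^{R-1}\leq\eta^2$, and
$$
M:=\sum_{j\in J}|\mu_j|^{R-1}\leq C(V+\eta^2).
$$
The $R$ pairs of tables are independent given the bits. So the bias of $\theta\hat S$ is at most
$$
\sum_{j\in J}|\mu_j^R-u_j^R|\leq C\delta(M+V)\leq C(V/\sqrt B+\eta).
$$
Its variance is
\begin{align*}
\sum_{j,j'\in J}\big[(\mu_j\mu_{j'}+c_{jj'})^R-(\mu_j\mu_{j'})^R\big]
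&\leq C\sum_{j,j'\in J}\big(|c_{jj'}|\,|\mu_j\mu_{j'}|^{R-1}+|c_{jj'}|^R\big)\\
&\leq C\big(\eta M+|J|\eta^R+M^2/B+p^2\delta^R\big)\\
&\leq C\big(\eta V+|J|\eta^R+V^2/B+\eta^2\big),
\end{align*}
where the second line separates the diagonal terms and uses $|\mu_j|\leq3$. The lemma follows. \qed

\pf{Theorem \ref{est}} By (\ref{par}), $\sum_lB_l\leq Cp^{1-1/\rho}n^{1/\rho}\sum_l2^{-\gamma l}$. Together with $n\leq p$, this bounds the number of rows. The case $\alpha=2$ follows from Chebyshev's inequality.

Let $0<\alpha<2$. Condition on a successful pilot value, which is independent of the tables, so that (\ref{norm}) holds. Define
$$
G(\om)=\sum_j\min\{1,\|\om\|_2^2\|\x[j]\|_2^2\}.
$$
Both $u_j$ and $1-\cos(\omega_sx_{sj})$ are at most twice the $j$-th summand. On $\Omega_l$ this summand is at most $p_l\|\x[j]\|_2^\alpha$, so $G\leq p_l$ there. Since $0<\alpha<2$, scaling gives $\int G\,d\nu=CF_\alpha(\x)\leq C$.

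At level $l$, uniformly in $\om\in\Omega_l$,
$$
\eta\leq\bar\eta_l:=\frac{2p_l}{B_l}\sum_{s,j}\chi_{sj}\|\x[j]\|_2^\alpha,\qquad E\bar\eta_l\leq\frac{2d}{C_0}2^{-2\gamma l}.
$$
For large $C_0$, Markov's inequality shows that the event $\mathcal E=\{\bar\eta_l\leq2^{-\gamma l-1}\text{ for all }l\}$ has probability at least $0.99$. This event depends only on the bits, so Lemma \ref{tab} applies on it. We bound the three parts of (\ref{hat}) in turn.

\emph{Levels $l<L$.} For $\om\in\Omega_l$, we have $EV\leq2p_l\theta_l$ and $1\leq p_l\theta_l\leq B_l$. Moreover $E|J_l|=p\theta_l$, and $\eta^R\leq2^{-l}$ on $\mathcal E$. Hence each of the four terms in Lemma \ref{tab} has expectation $O(\sqrt{p_l\theta_l})$ on $\mathcal E$. Also, $\theta_l^{-1}\sum_{j\in J_l}u_j^R$ has mean $S(\om)$ and variance at most $\theta_l^{-1}\sum_ju_j^{2R}\leq Cp_l/\theta_l$. As $\nu(\Omega_l)\leq C/p_l$, we obtain
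$$
E\Big[I(\mathcal E)\int_{\Omega_l}|\hat S_l-S|\,d\nu\Big]\leq\frac C{\sqrt{p_l\theta_l}}=\frac{C\,2^{-(\kappa-1)l/2}}{\sqrt n}.
$$
These bounds sum to $O(n^{-1/2})$.

\emph{Level $L$.} Here $\theta_L=1$ and $J_L=[p]$. We have $V\leq2G$, $B_L\geq p_L\geq1$ and $\eta\leq2dG/p_L$. On $\mathcal E$, the inequality $\gamma(R-2)\geq1$ gives $p\eta^R\leq p_L\eta^2$. Each term in Lemma \ref{tab} is therefore $O(G/\sqrt{p_L})$, and
$$
E\Big[I(\mathcal E)\int_{\Omega_L}|\hat S_L-S|\,d\nu\Big]\leq\frac C{\sqrt{p_L}}\int G\,d\nu\leq\frac C{\sqrt n}.
$$

\emph{The remaining frequencies.} The last term of (\ref{hat}) is unbiased for $\sum_j\psi(\x[j])$. Let $r_0$ be the probability that one given block hits another. It does not depend on the hashes of the latter block, and $r_0\leq dq_0/B_0\leq d/(C_0p)$. Thus $\theta^*=\theta_0(1-r_0)^{p-1}\geq\theta_0/2$.

Two distinct blocks $j,j'$ can both belong to $J^*$ only if they belong to $J_0$ and their hashes differ in every channel. Given such hashes, a third block hits both with probability at most $d^2q_0/B_0^2$. Using $pq_0\leq B_0$ and $r_0\leq d/B_0$, we get
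$$
P(j,j'\in J^*)\leq\theta_0^2\big((1-r_0)^2+d^2q_0/B_0^2\big)^{p-2}\leq(\theta^*)^2(1+C/B_0).
$$
Since $0\leq\psi\leq C/p$, the variance of the last term of (\ref{hat}) is at most $C/(p\theta^*)+C/B_0\leq C/n$.

Altogether $E[I(\mathcal E)|\hat F_\alpha-F_\alpha(\x)|]\leq Cn^{-1/2}$. Markov's inequality and (\ref{norm}) finish the case $0<\alpha<2$.

Finally, let $\alpha=0$. For each set of at most $B_l$ coordinates, these coordinates and the masked channel span a space of dimension at most $B_l+1$. The Gaussian matrix is almost surely injective on all these spaces. Hence any solution with at most $B_l$ non-zero entries equals the masked channel. A decodable level $l$ thus returns
$$
N_l=\theta_l^{-1}\#\{j\in J_l:\x[j]\neq\mathbf0\}.
$$
Let $l_0$ be the largest $l\leq L$ with $F_0(\x)\leq p_l$. At level $l_0$, the expected total number of non-zero masked entries is at most $dp_{l_0}q_{l_0}\leq dB_{l_0}/C_0$. So this level is decodable with probability at least $0.99$, and then the selected level is at least $l_0$.

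We have $N_L=F_0(\x)$. For $l_0\leq l<L$, we have $F_0(\x)>p_l/2$, so $N_l/F_0(\x)$ has mean one and variance at most $2/(p_l\theta_l)$. These variances sum to $O(1/n)$. By Chebyshev's inequality and a union bound, all $N_l$ with $l\geq l_0$ have relative error at most $Cn^{-1/2}$ with probability at least $0.99$. \qed

\pf{Theorem \ref{main}} The lower bound is Corollary \ref{low} with $Q=1$. Identity matrices show that $m_\HH\leq p$, so for the upper bound we may assume $p\geq C_3\epsilon^{-2}$ with $C_3$ large. If $\rho>1$, take the largest $L$ with $n\geq C_3\epsilon^{-2}$. Then $n\leq2^\kappa C_3\epsilon^{-2}$. Apply Theorem \ref{est} with the exponents $\alpha$ and $1$, and insert the estimates into (\ref{k}). The relative error is at most $\epsilon$ with probability at least $0.8$.

If $\rho=1$, the sensors generate the stable rows $\mathbf a$ of \cite{zy} from the global seed, and each measures its part of $\langle\mathbf a,\x\rangle$. For $\beta\in\{\alpha,1\}$, the rescaled median of $O(\epsilon^{-2})$ absolute values estimates $F_\beta(\x)^{1/\beta}$ to the required accuracy, because the stable density is continuous and positive. \qed

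\pf{Corollary \ref{ind}} Let $\HH$ consist of the singletons, so that $\rho=d$. Independent columns, grouped by channel, form an $\HH$-design, which gives the lower bound. Conversely, for this pattern all random choices in Section 3 are independent across the pairs $(s,j)$. Placing the $d$ sensors in disjoint sets of rows gives a matrix with independent columns and $d$ times as many rows. The estimator uses hashes and signs only where $\chi_{sj}=1$, so it is a function of $(A,A\x)$. \qed

\pf{Theorem \ref{bits}} The lower bound follows from Corollary \ref{low}. For the upper bound, if $Q>p$ we discard bits until $p/2<Q\leq p$. So assume $Q\leq p$. It suffices to estimate $F_\beta(\x)^{1/\beta}$, for each $\beta\in\{\alpha,1\}$, to a small fixed relative error $\epsilon'$ with probability at least $0.9$. Constants in this proof may depend on $\epsilon'$.

Let $\Phi$ be the distribution function of the absolute value of a standard $\beta$-stable variable, and let $\Phi(t_*)=1/2$. Choose $\delta>0$ with $|\Phi((1\pm\epsilon')t_*)-1/2|\geq2\delta$. Put $M=\lceil C_4p/Q\rceil$, and draw independent rows $\mathbf a_{ui}$, $u\in[Q]$, $i\in[M]$, with i.i.d.\ standard $\beta$-stable blocks. Define
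$$
\Delta_u(\x)=\frac1M\sum_{i=1}^MI(|\langle\mathbf a_{ui},\x\rangle|\leq1)-\Phi\big(F_\beta(\x)^{-1/\beta}\big).
$$
A slab is the intersection of two halfspaces. By Sauer's lemma, the $QM$ indicators form at most $(3QM/N)^{2(N+1)}$ patterns as $\x$ varies. Write $\sum_u|\Delta_u|$ as a maximum over $2^Q$ choices of signs. Symmetrization and the maximal inequality then give
$$
E\sup_{\x\neq\mathbf0}\frac1Q\sum_{u=1}^Q|\Delta_u(\x)|\leq C\sqrt{\frac{Q+N\ln(3QM/N)}{QM}}\leq\frac\delta{100}
$$
for large $C_4$. Fix rows for which the supremum is at most $\delta/100$. They are now a deterministic part of the design.

The common bits select $u$. Independently for each $i\in[M]$, the sensors draw bits by Lemma \ref{fin}(b) with $q=(C_5/M)^{1/\rho}$, where $C_5=100\delta^{-2}$ and we take $C_4\geq C_5$. Each sensor measures its part of $\langle\mathbf a_{ui},\x\rangle$ for the indices that it selects, stopping after $\lceil100dMq\rceil=O((p/Q)^{1-1/\rho})$ rows. With probability at least $0.99$, no selected row is omitted. The estimator then knows $\langle\mathbf a_{ui},\x\rangle$ on a subsample that contains each $i$ independently with probability $C_5/M$.

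Put $t_\pm=(1\pm\epsilon')t_*F_\beta(\x)^{1/\beta}$. With probability at least $0.98$ over $u$, both $|\Delta_u(\x/t_\pm)|$ are at most $\delta$. In that case at most a fraction $1/2-\delta$ of the $M$ absolute values are at most $t_-$, and at least a fraction $1/2+\delta$ are at most $t_+$. For either threshold, consider the number of sampled values at or below it minus the number above it. This difference has mean at least $2\delta C_5$ in absolute value and variance at most $C_5$. By Chebyshev's inequality, the sample median lies in $[t_-,t_+]$ except with probability $0.01$. Dividing it by $t_*$ gives the required estimate. \qed

\pf{Corollary \ref{twise}} Take $T$ as in the proof of Corollary \ref{low}. For $j\in T$, we have $E\prod_{s\leq d}\lambda_j(A_s)\leq\prod_{s\leq t}E\lambda_j(A_s)\leq(2dm/p)^t$. The lower bound follows as before.

The proof of Theorem \ref{est} uses the shared seeds only through Lemma \ref{fin}(b). It is unchanged, apart from constants, if the bound $E\chi_s\leq q$ is relaxed to $2dq$. It therefore suffices to construct $t$-wise independent bits with $E\chi_s\leq2dq$ and $E\prod_s\chi_s=q^t$.

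If $q>1/(2d)$, start with all bits equal to one. Otherwise choose a prime $\pi\in[1/(2q),1/q]$, so that $\pi\geq d$. Let $f$ be a uniform polynomial of degree less than $t$ over $\mathbb F_\pi$, and put $\chi_s=I(f(s)=0)$. These bits are $t$-wise independent, with $E\chi_s=1/\pi\leq2q$ and $E\prod_s\chi_s=\pi^{-t}\geq q^t$. In both cases, multiplying $\chi_1$ by a suitable independent Bernoulli variable makes $E\prod_s\chi_s$ equal to $q^t$. \qed

\end{document}
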